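# Convergence of Delayed Dual Decomposition via a Single Square

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short proof of the convergence bound of Terelius, Topcu and Murray for decentralized dual decomposition with communication delays. The hypotheses are theirs: a dual maximizer exists, and the subgradients and the delays are bounded. The bound is obtained with its original constants, for arbitrary nonnegative step sizes and a separate delay for each pair of agents. The proof completes one square in each coordinate and adds the results. It uses no auxiliary sequence of iterates, no estimate of the distance between delayed and undelayed iterates, and no telescoping of distances.

**Keywords:** Dual decomposition, Subgradient method, Communication delays

## 1. INTRODUCTION

Agents that solve an optimization problem over a network have to act on outdated information. The effect of this on first-order methods has been studied for a long time, e.g., Nedić et al. (2001); Langford et al. (2009). Terelius et al. (2011) considered a dual decomposition algorithm in which every multiplier is delayed by the round-trip time between two agents. Their main result, Theorem 5, bounds the gap between the best dual value found and the optimal value.

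Their proof follows an auxiliary sequence that receives every update at once, and controls it through four lemmas. This technique is now known as *perturbed iterate analysis*, e.g., Mania et al. (2017); Stich and Karimireddy (2020), and its modern form is the shortest earlier route to the theorem that we know of. Work on online learning commonly makes a similar split into an undelayed term and a drift term, e.g., Joulani et al. (2016); Ryabchenko et al. (2026). Flaspohler et al. (2021) instead reduce delays to regret bounds for optimistic algorithms.

In this paper, we prove the theorem without such a split or reduction. In a coordinate with delay $d$, the weighted sum of the subgradient inequalities contains the product of two updates exactly when they are more than $d$ steps apart. These products form part of a perfect square. The products that are missing from the square give the step size term in the theorem.

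Sections 2 and 3 recall the problem, the algorithm and the assumptions. The proof is given in Section 4, and is compared with earlier arguments in Section 5. Section 6 gives an example in which the underlying weighted bound holds with equality.

## 2. PROBLEM FORMULATION

We use the setting of Terelius et al. (2011). Agent $i\in\{1,\dots,N\}$ holds a convex function $f^i:\mathbb{R}^n\to\mathbb{R}$, and the agents seek to minimize $\sum_i f^i(x)$ over a non-empty convex set $X$. The vector $x$ is split into blocks $x_1,\dots,x_N$, some of which may be empty, and agent $i$ keeps a copy $x^i\in X$ of the whole vector.

Attaching a multiplier $\lambda_{ij}$ to the constraint $x_i^i=x_i^j$ gives the Lagrangian and the dual function

$$
L(x^1,\dots,x^N,\lambda):=\sum_{i} f^i(x^i)+\sum_{i,j}\lambda_{ij}^\top\big(x_i^i-x_i^j\big),
$$

$$
q(\lambda):=\inf_{x^1,\dots,x^N\in X}L(x^1,\dots,x^N,\lambda).
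$$

For fixed $\lambda$, the minimization separates into one subproblem for each agent. We write $q^*$ for the supremum of $q$, and $\Lambda_{opt}$ for the set where it is attained.

## 3. DUAL OPTIMIZATION ALGORITHM

At each time $t=0,1,\dots$, the agents compute minimizers $x^i(t)$ of their subproblems at $\lambda(t)$. As in the original algorithm, these minimizers are taken to exist. Let $g(t)$ have the blocks $g_{ij}(t):=x_i^i(t)-x_i^j(t)$. Since $L$ is affine in $\lambda$, every $\mu$ satisfies the *subgradient inequality*

$$
q(\mu)\le L\big(x^1(t),\dots,x^N(t),\mu\big)=q(\lambda(t))+g(t)^\top\big(\mu-\lambda(t)\big). \tag{1}
$$

Let the integer $d_{ij}\ge0$ be the round-trip time between agents $i$ and $j$, and let $\alpha_t\ge 0$ be the step sizes. The multiplier $\lambda_{ij}$ keeps its initial value through time $d_{ij}$, and then follows

$$
\lambda_{ij}(t+d_{ij}+1)=\lambda_{ij}(t+d_{ij})+\alpha_t g_{ij}(t),\qquad t\ge0 .
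$$

Let a single index $k$ denote a scalar coordinate of $\lambda$ or $g$, and let $d_k$ be the round-trip time of the block that contains it. The algorithm then reads

$$
\lambda_k(t)=\lambda_k(0)+\sum_{0\le s<t-d_k}\alpha_s g_k(s). \tag{2}
$$

The four assumptions are those of the original theorem.

*Assumption 1.* (Existence of Maximizer). The set $\Lambda_{opt}$ is non-empty.

*Assumption 2.* (Bounded Subgradients). $\|g(t)\|_2\le G$ for all $t$.

*Assumption 3.* (Bounded Initial Distance). $\operatorname{dist}(\lambda(0),\Lambda_{opt})\le R$.

*Assumption 4.* (Bounded Time-Delays). $d_{ij}\le D$ for all $i,j$.

*Remark 1.* The function $q$ is an infimum of affine functions, so $\Lambda_{opt}$ is closed. Hence, Assumptions 1 and 3 provide a maximizer $\lambda^*$ with $\|\lambda^*-\lambda(0)\|_2\le R$, which we fix from now on.

## 4. CONVERGENCE ANALYSIS

We now prove Theorem 5 of Terelius et al. (2011), keeping their convention that $\alpha_s=0$ for $s<0$. Where no limits are shown, $s$ and $t$ range over $0,\dots,T$. A sum with a condition on $|s-t|$ is over ordered pairs $(s,t)$.

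**Theorem 1.** Under Assumptions 1–4, for all nonnegative step sizes and every $T$ with $\sum_{t=0}^T\alpha_t>0$,

$$
\max_{t=0,\dots,T}q(\lambda(t))\ \ge\ q^*-\frac{R^2+G^2\sum_{t=0}^T\Big(\alpha_t^2+2\alpha_t\sum_{s=t-D}^{t-1}\alpha_s\Big)}{2\sum_{t=0}^T\alpha_t}. \tag{3}
$$

**Proof.** Fix a coordinate $k$, and put $u_t:=\alpha_tg_k(t)$ and $v:=\lambda_k^*-\lambda_k(0)$. Substituting (2) and completing the square,

$$
\begin{aligned}
2\sum_t u_t\big(\lambda_k^*-\lambda_k(t)\big)
&=2v\sum_t u_t-\sum_{|s-t|>d_k}u_su_t\\
&=v^2-\Big(v-\sum_tu_t\Big)^2+\sum_{|s-t|\le d_k}u_su_t\\
&\le v^2+\sum_{|s-t|\le D}|u_su_t| .
\end{aligned} \tag{4}
$$

In the first line, the factor 2 is absorbed by counting each pair with $s<t-d_k$ in both orders.

Now sum over $k$. On the left, use (1) with $\mu=\lambda^*$. On the right, the terms $v^2$ add up to at most $R^2$, and $\sum_k|g_k(s)g_k(t)|\le G^2$ by the Cauchy–Schwarz inequality. Thus,

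$$
2\sum_t\alpha_t\big(q^*-q(\lambda(t))\big)\ \le\ R^2+G^2\sum_{|s-t|\le D}\alpha_s\alpha_t . \tag{5}
$$

The right-hand side is the numerator in (3). Bounding each $q(\lambda(t))$ by the maximum gives the result. □

The usual step size rules can be treated together.

**Corollary 2.** Under the hypotheses of Theorem 1,

$$
\max_{t=0,\dots,T}q(\lambda(t))\ \ge\ q^*-\frac{R^2+(1+2D)\,G^2\sum_{t}\alpha_t^2}{2\sum_{t}\alpha_t}. \tag{6}
$$

In particular, if $\sum_{t=0}^\infty\alpha_t=\infty$ and $\sum_{t=0}^\infty\alpha_t^2<\infty$, then the best dual value tends to $q^*$.

**Proof.** In (5), use $\alpha_s\alpha_t\le(\alpha_s^2+\alpha_t^2)/2$, and notice that each $t$ is paired with at most $1+2D$ values of $s$. This gives (6). Under the two summability conditions, the numerator in (6) stays bounded while the denominator diverges. □

For a constant step size, (6) is Corollary 6 of Terelius et al. (2011), with $T+1$ iterations in place of $T$. The limit statement is that of their Corollary 7, without the requirement that the step sizes be non-increasing.

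## 5. COMPARISON WITH EARLIER PROOFS

### 5.1 The Perturbed Iterate Argument

The original proof can be shortened with the framework of Mania et al. (2017), so we compare against that version. Their theorems concern stochastic, strongly convex problems, but their calculation carries over to (2). Besides the subgradient and Cauchy–Schwarz inequalities, which both proofs use, it takes four steps.

1. Introduce the sequence $y(t+1)=y(t)+\alpha_tg(t)$, with $y(0)=\lambda(0)$.
2. Derive a recursion for $\|y(t)-\lambda^*\|_2^2$. Since $g(t)$ is a subgradient at $\lambda(t)$ rather than at $y(t)$, split off the error $g(t)^\top(y(t)-\lambda(t))$.
3. Write $y(t)-\lambda(t)$ as a sum of recent updates multiplied by coordinate selection matrices, and deduce the drift bound $\|y(t)-\lambda(t)\|_2\le G\sum_{s=t-D}^{t-1}\alpha_s$.
4. Telescope the recursion.

The three scalar lines in (4) replace all four steps. Step 3, which corresponds to Lemma 3 of Terelius et al. (2011), needs selection matrices because the coordinates have different delays. In (4), only one delay is present at a time. Also, the terms $\alpha_t^2$ and $2\alpha_t\alpha_s$ in (3) previously came from two separate estimates. Here, they are the diagonal and off-diagonal terms of one sum, and the proof takes the same steps for every $D$ as for $D=0$.

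The two arguments give the same constants for a reason: the squares discarded in (4) add up to $\|y(T+1)-\lambda^*\|_2^2$, which is also discarded after Step 4.

### 5.2 Related Ideas

For $d_k=0$, the calculation in (4) rests on the standard identity $2\sum_{s<t}u_su_t=(\sum_tu_t)^2-\sum_tu_t^2$. Working with the square of the gradient sum is familiar in unconstrained online learning, see, e.g., McMahan and Abernethy (2013).

The closest work with delays is McMahan and Streeter (2014). They also argue one coordinate at a time, and express the cost of delay through products of gradients that overlap in time, but they do so by way of an auxiliary sequence. Hsieh et al. (2022) describe this cost through a graph that records which gradients are available at which times.

In control terms, (4) is a passivity-type inequality for a delayed integrator. A continuous-time counterpart appears in Proskurnikov and Mazo (2017, Lemma 12). None of these results is used in Section 4. Our contribution is the direct derivation of (3) from (4).

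## 6. A TWO-AGENT EXAMPLE

The weighted bound (5) is attained for every $D$, $T$ and step size sequence allowed in Theorem 1. Given $G>0$, set $R:=G\sum_t\alpha_t$. Take two agents with $d_{12}=D$, and a scalar decision variable assigned to agent 1, with

$$
X=[0,G],\qquad f^1(x)=-Rx,\qquad f^2(x)=Rx .
$$

The only multiplier that enters $L$ is $\lambda=\lambda_{12}$. We have $L=(\lambda-R)(x^1-x^2)$, and so $q(\lambda)=-G|\lambda-R|$ and $\lambda^*=R$.

Start from $\lambda(0)=0$. Since $|g(t)|\le G$, equation (2) gives $\lambda(t)\le R$ for $t\le T$. The agents may therefore choose $x^1(t)=G$ and $x^2(t)=0$, so that $g(t)=G$. Then (1) is an equality at $\mu=\lambda^*$. Further, $v=\sum_tu_t$ and $u_t\ge0$, so (4) and (5) are equalities as well. This example concerns the weighted sum in (5), and we make no claim that the best-iterate bound (3) is attained.

## 7. CONCLUSIONS

We have derived the convergence bound for delayed dual decomposition, under its original assumptions and with its original constants, by completing a square. The cost of the delays is accounted for by the pairs of updates that lie within one round-trip time of each other. The argument uses the explicit form (2), which is available because the multipliers of the consistency constraints are unconstrained.

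## REFERENCES

Flaspohler, G., Orabona, F., Cohen, J., Mouatadid, S., Oprescu, M., Orenstein, P., and Mackey, L. (2021). Online learning with optimism and delay. In *Proceedings of the 38th International Conference on Machine Learning*. arXiv:2106.06885.

Hsieh, Y.G., Iutzeler, F., Malick, J., and Mertikopoulos, P. (2022). Multi-agent online optimization with delays: Asynchronicity, adaptivity, and optimism. *Journal of Machine Learning Research*, 23. arXiv:2012.11579.

Joulani, P., György, A., and Szepesvári, C. (2016). Delay-tolerant online convex optimization: Unified analysis and adaptive-gradient algorithms. In *Proceedings of the 30th AAAI Conference on Artificial Intelligence*.

Langford, J., Smola, A.J., and Zinkevich, M. (2009). Slow learners are fast. In *Advances in Neural Information Processing Systems 22*.

Mania, H., Pan, X., Papailiopoulos, D., Recht, B., Ramchandran, K., and Jordan, M.I. (2017). Perturbed iterate analysis for asynchronous stochastic optimization. *SIAM Journal on Optimization*, 27(4), 2202–2229. arXiv:1507.06970.

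McMahan, H.B. and Abernethy, J. (2013). Minimax optimal algorithms for unconstrained linear optimization. In *Advances in Neural Information Processing Systems 26*.

McMahan, H.B. and Streeter, M. (2014). Delay-tolerant algorithms for asynchronous distributed online learning. In *Advances in Neural Information Processing Systems 27*, 2915–2923.

Nedić, A., Bertsekas, D.P., and Borkar, V.S. (2001). Distributed asynchronous incremental subgradient methods. *Studies in Computational Mathematics*, 8, 381–407.

Proskurnikov, A.V. and Mazo, M., Jr. (2017). Simple synchronization protocols for heterogeneous networks: Beyond passivity (extended version). arXiv:1703.02937.

Ryabchenko, A., Attias, I., and Roy, D.M. (2026). A reduction from delayed to immediate feedback for online convex optimization with improved guarantees. arXiv:2602.02634.

Stich, S.U. and Karimireddy, S.P. (2020). The error-feedback framework: Better rates for SGD with delayed gradients and compressed updates. *Journal of Machine Learning Research*, 21, 1–36.

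Terelius, H., Topcu, U., and Murray, R.M. (2011). Decentralized multi-agent optimization via dual decomposition. *IFAC Proceedings Volumes*, 44(1), 11245–11251.
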